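\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage[nocompress]{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the NP-Hardness of Neuron Minimization in Two-Hidden-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
How hard is it to find the smallest two-hidden-layer ReLU network that approximates a given network in \(L^p(\mathbb R^d,\mathbb R^m)\)? Lee proved that, for all fixed \(d,m\ge1\) and \(1\le p<\infty\), it is NP-hard to distinguish an optimum of zero hidden neurons from an optimum of at least \(d+2\). The hard targets are nonzero, componentwise nonnegative, compactly supported, globally Lipschitz, and continuous piecewise affine. This paper gives a short proof of the full theorem. Truth assignments are read from the signs of iterated absolute values, so no digit is extracted and no value is rounded. One formula gives a target with all the required properties, and the lower bound holds because a network with at most \(d+1\) hidden neurons is monotone on each line in some direction. The proof uses only the NP-hardness of \(3\)-SAT, elementary linear algebra, and Fubini's theorem. The tolerance equals \(1\) in every instance.
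\end{abstract}
}

\maketitle

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{R}{eplacing} a neural network by a smaller one with nearly the same realization saves memory and evaluation time. Lee \cite{Lee} showed that finding the size of the best replacement with two hidden ReLU layers is NP-hard, even in fixed input and output dimensions. That proof extracts binary digits from one input coordinate, controls the propagation of errors, and penalizes digits that are not Boolean. It then applies one frustum function as a cutoff and adds another to keep the target nonzero. An external theorem on narrow networks bounds the optimum from below, and a density theorem shows that it is finite. We know of no other proof, and our purpose is to show that these steps can be avoided.

Several authors have encoded satisfiability in ReLU networks. Katz et al.\ \cite{Katz} and S\"alzer and Lange \cite{Salzer} did so to prove that verification is NP-hard when the input dimension grows. Ruan et al.\ \cite{Ruan} represented the two literals of a variable by the positive and negative parts of a real input, and a clause by a sum of such parts. We use this representation. In fixed dimension, one coordinate must carry many variables. Pascanu et al.\ \cite{Pascanu}, Mont\'ufar et al.\ \cite{Montufar}, and Telgarsky \cite{Telgarsky} obtained exponentially many affine pieces by repeatedly folding the input. Li et al.\ \cite{Li} used tent-map folding to list all truth assignments along an interval in Gray-code order, and deduced that Lipschitz constants of scalar-input networks are hard to approximate. Their encoding is the closest to ours, and our folding functions are rescaled tent-map iterates. Bournez et al.\ \cite{Bournez} proved that scalar-input verification is NP-complete at width four, using digit extraction and a fractal gadget.

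The lower bound is related to work on the minimum width for universal approximation. Lu et al.\ \cite{Lu} and Park et al.\ \cite{Park} showed that a nonzero ReLU network of width at most \(d\) cannot lie in \(L^1(\mathbb R^d)\) and in \(L^p(\mathbb R^d)\), respectively. The latter result is the external theorem used in \cite{Lee}. At width one, the familiar obstruction is monotonicity, as in Kim et al.\ \cite{Kim}. We observe that, after a direction is chosen, monotonicity also handles every two-hidden-layer network with at most \(d+1\) hidden neurons.

This paper proves Lee's theorem at full strength without invoking any of these results. We keep the strategy of \cite{Lee}, in which satisfiability determines whether the zero function is a feasible approximation. The main simplification is that every real input has a sign pattern, so there are no invalid encodings to detect. A second is to let the formula raise the height of a single pyramid. The resulting target is nonzero and compactly supported, and it visibly has an exact two-hidden-layer representation, so the optimum is finite. Brunck et al.\ \cite{Brunck} proved that every ReLU network has such a representation, but our case needs only the expansion of a piecewise affine function of one variable.

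Section~\ref{sec:prelim} sets the notation. Section~\ref{sec:fold} shows that folding produces every sign pattern, and Section~\ref{sec:formula} evaluates a formula on these patterns. Section~\ref{sec:complexity} states the minimization problem and proves the neuron bound, the architecture gap, and NP-hardness. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\begin{definition}[ReLU network]
Write \(\sigma(t)=\max\{0,t\}\), acting on vectors entry by entry. A ReLU network with \(L\) hidden layers is a list of affine maps \(A_1,\ldots,A_{L+1}\), and its realization is
\[
A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1 .
\]
For \(l\le L\), the output dimension of \(A_l\) is the width, or number of neurons, of hidden layer \(l\). The network is rational if all its coefficients are rational. These are encoded in binary.
\end{definition}

Every realization is globally Lipschitz and continuous piecewise affine with finitely many pieces, since composition preserves these properties. We write \(\|\mathbf x\|_1=\sum_j|x_j|\) and use the identities
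\begin{equation}
\label{eq:abs}
t=\sigma(t)-\sigma(-t),
\qquad
|t|=\sigma(t)+\sigma(-t).
\end{equation}

\begin{definition}[Signed formula]
An assignment of \(n\ge1\) variables is a vector \(\mathbf a\in\{-1,1\}^n\). A literal is a pair \((i,e)\in\{1,\ldots,n\}\times\{-1,1\}\), and it is true under \(\mathbf a\) if \(a_i=e\). A \(3\)-CNF formula \(\Psi\) is a set of clauses, each a set of at most three literals. It is satisfiable if some assignment makes a literal true in every clause.
\end{definition}

Deciding whether a \(3\)-CNF formula is satisfiable is the problem \(3\)-SAT, which is NP-hard \cite{Karp}.

\section{Formation of Folding Functions}
\label{sec:fold}

Define the folding functions \(u_n,\ldots,u_1:\mathbb R\to\mathbb R\) by
\begin{equation}
\label{eq:fold}
u_n(t)=t,
\qquad
u_{i-1}(t)=|u_i(t)|-2^i
\end{equation}
for \(i=n,\ldots,2\). To prescribe their signs, we run this recursion backward.

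\begin{lemma}[Sign pattern realization]
\label{lem:signs}
For every \(\mathbf a\in\{-1,1\}^n\), there is an interval \(I\subset[-2^{n+1},2^{n+1}]\) of length one on which \(a_iu_i\ge1\) for all \(i\).
\end{lemma}

\begin{proof}
Given \(t_0\in[0,1]\), put \(t_i=a_i(t_{i-1}+2^i)\) for \(i=1,\ldots,n\). If \(|t_{i-1}|\le2^i-1\), as is the case for \(i=1\), then \(1\le t_{i-1}+2^i\le2^{i+1}-1\). By induction,
\[
1\le a_it_i=|t_i|=t_{i-1}+2^i\le2^{i+1}-1
\]
for all \(i\). Comparison with \eqref{eq:fold} gives \(u_i(t_n)=t_i\). The map \(t_0\mapsto t_n\) is affine with slope \(\pm1\), so its image is the required interval.
\end{proof}

\section{Formula Evaluation by Folding Functions}
\label{sec:formula}

For a \(3\)-CNF formula \(\Psi\) in \(n\) variables, assign to each clause \(C\) the penalty
\[
q_C(t)=\sigma\Bigl(1-\sum_{(i,e)\in C}\sigma\bigl(e\,u_i(t)\bigr)\Bigr),
\]
and set
\[
g(t)=\sigma\Bigl(1-\sum_{C\in\Psi}q_C(t)\Bigr).
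\]
The penalties are nonnegative, so \(0\le g\le1\).

\begin{lemma}[Satisfiability test]
\label{lem:test}
If \(\Psi\) is unsatisfiable, then \(g=0\) on \(\mathbb R\). If \(\Psi\) is satisfiable, then \(g=1\) on an interval \(I\subset[-2^{n+1},2^{n+1}]\) of length one.
\end{lemma}

\begin{proof}
Suppose that \(g(t)>0\) for some \(t\). Then every clause \(C\) has \(q_C(t)<1\), so it contains a literal \((i,e)\) with \(e\,u_i(t)>0\). Hence the signs of \(u_1(t),\ldots,u_n(t)\), with zero counted as positive, satisfy \(\Psi\).

Conversely, let \(\mathbf a\) satisfy \(\Psi\), and take \(I\) from Lemma~\ref{lem:signs}. Every clause contains a literal \((i,a_i)\), and \(a_iu_i\ge1\) on \(I\). Thus all penalties vanish on \(I\), and \(g=1\) there.
\end{proof}

\section{Computational Complexity of Neuron Minimization}
\label{sec:complexity}

Throughout this section, the integers \(d,m\ge1\) and the exponent \(1\le p<\infty\) are arbitrary but fixed. For \(\Phi:\mathbb R^d\to\mathbb R^m\), write
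\[
\|\Phi\|_{L^p}=\Bigl(\sum_{j=1}^m\int_{\mathbb R^d}|\Phi_j(\mathbf x)|^p\,\mathrm d\mathbf x\Bigr)^{1/p}.
\]

\begin{definition}[Neuron minimization \cite{Lee}]
An instance consists of a rational ReLU network \(\mathcal S\) of any depth, with realization \(\mathbf f_{\mathcal S}\in L^p(\mathbb R^d,\mathbb R^m)\), and a rational tolerance \(\varepsilon>0\). A two-hidden-layer network with real coefficients is feasible if its realization \(\Phi\) satisfies
\[
\|\Phi-\mathbf f_{\mathcal S}\|_{L^p}<\varepsilon .
\]
Hidden layers may be empty, in which case \(\Phi\) is constant. The least total number of hidden neurons in a feasible network is denoted by \(\operatorname{OPT}_{p,d,m}(\mathcal S,\varepsilon)\), with value \(+\infty\) if there is none.
\end{definition}

\begin{lemma}[Vanishing of small networks]
\label{lem:small}
If \(\Phi\in L^p(\mathbb R^d,\mathbb R^m)\) is realized by a two-hidden-layer ReLU network with at most \(d+1\) hidden neurons, then \(\Phi=0\).
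\end{lemma}

\begin{proof}
We may assume that both hidden layers are nonempty, since a constant in \(L^p\) is zero. Let \(\phi\) be a coordinate of \(\Phi\). We claim that there is a unit vector \(\mathbf v\) such that \(t\mapsto\phi(\mathbf x+t\mathbf v)\) is monotone for every \(\mathbf x\).

If the first layer has fewer than \(d\) neurons, take \(\mathbf v\) orthogonal to all their weight vectors. The function of \(t\) is then constant. Otherwise the two widths are \(d\) and \(1\), and we take \(\mathbf v\) orthogonal to the first \(d-1\) weight vectors. Only one neuron in each layer can then vary with \(t\). The function is therefore a composition of \(\sigma\) and affine maps \(\mathbb R\to\mathbb R\), all of which are monotone. This proves the claim.

A monotone function \(h:\mathbb R\to\mathbb R\) with \(h(t_0)\ne0\) satisfies \(|h|\ge|h(t_0)|\) on a half-line, so it is not in \(L^p(\mathbb R)\). By Fubini's theorem, \(\phi\) therefore vanishes on almost every line parallel to \(\mathbf v\). Continuity gives \(\phi=0\).
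\end{proof}

\begin{lemma}[Pyramid target]
\label{lem:target}
Given \(\Psi\), let \(g\) be as in Section~\ref{sec:formula}, put \(K=2^{n+1}+d\), and define \(f:\mathbb R^d\to\mathbb R\) by
\begin{equation}
\label{eq:target}
f(\mathbf x)=\sigma\Bigl(\frac12+Kg(x_1)-\|\mathbf x\|_1\Bigr).
\end{equation}
Then \(f\) is nonnegative, nonzero, and compactly supported, and a rational ReLU network realizing it can be computed from \(\Psi\) in polynomial time. Moreover, some two-hidden-layer ReLU network realizes \(f\).
\end{lemma}

\begin{proof}
Clearly \(f\ge0\). Since \(0\le g\le1\), we have \(f(\mathbf 0)\ge\frac12\), and \(f(\mathbf x)=0\) whenever \(\|\mathbf x\|_1\ge K+\frac12\).

Let \(\Psi\) have \(s\) clauses, and list the quantities
\[
\sigma(\pm x_j),\ \ \sigma(\pm u_n),\ldots,\sigma(\pm u_1),\ \ q_C,\ \ g,\ \ f,
\]
where the univariate functions are evaluated at \(x_1\). By \eqref{eq:abs}, each is a ReLU of an affine function of earlier entries or, for the first \(2d\) entries, of the input. Put those \(2d\) entries in the first layer and add one entry per layer, copying earlier entries by \(\sigma(y)=y\) for \(y\ge0\). The depth and width are \(O(n+s+d)\), and every coefficient has \(O(n+d)\) bits.

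Finally, let \(\tau_k\) be the finitely many breakpoints of \(g\), and let \(\gamma_k\) be the changes of slope there. For suitable \(\alpha\) and \(\beta\),
\[
g(t)=\alpha+\beta t+\sum_k\gamma_k\,\sigma(t-\tau_k).
\]
By \eqref{eq:abs}, one hidden layer computes the argument of the outer ReLU in \eqref{eq:target}, so two hidden layers compute \(f\). This last network may be large, but the reduction does not construct it.
\end{proof}

\begin{theorem}[Lee's architecture gap, with tolerance one]
\label{thm:gap}
Let \(d,m\ge1\) and \(1\le p<\infty\) be fixed. A polynomial-time algorithm maps each \(3\)-CNF formula \(\Psi\) to a rational ReLU network \(\mathcal S_\Psi:\mathbb R^d\to\mathbb R^m\) such that
\[
\operatorname{OPT}_{p,d,m}(\mathcal S_\Psi,1)=0
\]
if \(\Psi\) is unsatisfiable, and
\[
d+2\le\operatorname{OPT}_{p,d,m}(\mathcal S_\Psi,1)<\infty
\]
if \(\Psi\) is satisfiable. In both cases the realization of \(\mathcal S_\Psi\) is nonzero, componentwise nonnegative, compactly supported, globally Lipschitz, and continuous piecewise affine.
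\end{theorem}

\begin{proof}
Let \(\mathcal S_\Psi\) be the rational network of Lemma~\ref{lem:target} with \(m-1\) zero outputs appended, so that it realizes \((f,0,\ldots,0)\). That lemma and Section~\ref{sec:prelim} give the running time, the listed properties, and the finiteness of the optimum.

If \(\Psi\) is unsatisfiable, then \(g=0\) by Lemma~\ref{lem:test}. Hence \(f\le\frac12\), and \(f\) vanishes outside the unit cube \([-\frac12,\frac12]^d\). Thus \(\|f\|_{L^p}\le\frac12\), and the zero network, which has no hidden neurons, is feasible.

If \(\Psi\) is satisfiable, take \(I\) from Lemma~\ref{lem:test}. On the unit cube \(I\times[0,1]^{d-1}\), we have \(g(x_1)=1\) and \(\|\mathbf x\|_1\le K-1\), so \(f\ge\frac32\). Thus \(\|f\|_{L^p}\ge\frac32\), and every feasible network has a nonzero realization. This realization lies in \(L^p\) by the triangle inequality. By Lemma~\ref{lem:small}, the network has at least \(d+2\) hidden neurons.
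\end{proof}

\begin{theorem}[NP-hardness of neuron minimization]
\label{thm:hard}
For all fixed \(d,m\ge1\) and \(1\le p<\infty\), it is NP-hard to decide whether \(\operatorname{OPT}_{p,d,m}(\mathcal S,\varepsilon)\ge d+2\), and hence to compute \(\operatorname{OPT}_{p,d,m}(\mathcal S,\varepsilon)\). This remains true when \(\varepsilon=1\) and the target has the properties listed in Theorem~\ref{thm:gap}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:gap}, the map \(\Psi\mapsto(\mathcal S_\Psi,1)\) is a polynomial-time many-one reduction from \(3\)-SAT to the decision problem.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Lee's architecture gap follows from the single target \eqref{eq:target}. For an unsatisfiable formula, this function is at most \(\frac12\) and is supported in a unit cube. For a satisfiable formula, it is at least \(\frac32\) on a unit cube. The tolerance \(1\) separates the two cases for every \(p\) at once, and monotonicity along lines turns this separation into the gap between zero and \(d+2\) neurons.

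\end{document}
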